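# One Cycle: The Unstable Phase of Hierarchies with Three or Four Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the global dynamics of a continuous-time feedback loop in which a single saturating response acts through three or four first-order lags. The rates of the lags are arbitrary, and one lag may be an integrator. The response is smooth, bounded and odd, with a positive slope that decreases strictly away from zero. This includes the mean verdict of every simple-majority tree of logistic agents. We prove that at every gain above the linear threshold the loop has exactly one periodic orbit, which attracts all initial states outside a set of codimension two. At or below the threshold the matched state is globally stable. The transition is therefore continuous, and the unstable phase has neither hysteresis nor competing cycles. The proof rests on two inequalities. In a linear loop of this order, a positive periodic gain contracts areas whenever its mean is subcritical. Along any cycle of the nonlinear loop, the mean slope of the response is subcritical, however large its slope at zero.

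## I. Introduction: Beyond the Stability Boundary

Corrections that arrive late produce oscillations. The mechanism is familiar from electronic oscillators [1] and from the control of enzyme synthesis [2]. McCaul [3] has recently proposed it as an organising principle for hierarchies. In his adaptive normal form, a population judges a mismatch by majority, and its verdict revises the mandate responsible for that mismatch. Aggregation raises the gain of this loop, and above a critical gain the mandate cycles.

For a flat loop, Ref. [3] constructs the cycle explicitly. Once the verdict passes through stages with their own dynamics, the analysis there is linear. It can locate a boundary, but cannot say what lies beyond it. There might be several cycles, so that the fate of the system depends on its history. There might also be a second transition at which the amplitude jumps. To call the unstable region one phase, we must exclude both.

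This is an old difficulty in the theory of cyclic feedback. Hastings, Tyson and Webster proved the existence of oscillations [4]. Mallet-Paret and Smith established a Poincaré–Bendixson theorem [5], and later work supplies a stable cycle in three dimensions [6] and a cycle attracting the strong unstable manifold in delayed loops [7]. These results do not count the cycles. Uniqueness is known for step responses [8–10], and for a single equation with a pure delay under shape conditions on the response [11, 12]. In the plane it is the subject of Liénard's theorem [13]. We know of no earlier theorem giving uniqueness for general smooth odd sigmoids at all gains, even with three lags.

Here we prove such a theorem for three and four lags. Section II sets out the model. Section III shows that the mean of a fluctuating gain controls the growth of areas, and Sec. IV shows that every cycle holds this mean below its critical value. Section V combines the two: every cycle attracts, and so there can be only one. Section VI records some measurable consequences, and Sec. VII concludes. The detailed proofs are in the appendices.

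## II. The Lagged Normal Form

We use a continuous-time version of the normal form and transmission cascade of Ref. [3]. Suppose the macroscopic state relaxes quickly, so that a mandate $\theta$ leaves a mismatch $x=-\delta\theta$ with $\delta>0$. The population returns a mean verdict $R(x)$, which passes through $k$ stages before revising the mandate:

$$
z^{(0)}=R(x),\qquad \dot z^{(\ell)}=\nu_\ell\big(az^{(\ell-1)}-z^{(\ell)}\big),\qquad \dot\theta=\alpha z^{(k)} .
\tag{1}
$$

Here $\nu_\ell>0$ is an uptake rate, $a>0$ the link transmission and $\alpha>0$ the revision rate. Eliminating the stages gives an equation of the form

$$
P(D)x+f(x)=0,\qquad P(s)=\prod_{j=1}^m(s+\gamma_j),\qquad D=\frac{d}{dt}.
\tag{2}
$$

In this example $m=k+1$, one rate is zero, and $f=\alpha\delta a^k\nu_1\cdots\nu_kR$. We call each factor of $P$ a *lag*. A mandate that fades, or a running memory of the mismatch, leads to the same form.

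We assume throughout that

$$
m\in\{3,4\},\qquad 0\le\gamma_1\le\dots\le\gamma_m,\qquad \gamma_2>0,
$$

and that the response satisfies

**(H)** *$f$ is $C^3$, bounded and odd, $f'>0$, and $f'$ is strictly decreasing on $[0,\infty)$.*

Simple-majority trees satisfy (H) at any depth. With odd spans $n_1,\dots,n_L$ and logistic agents, their verdict is

$$
R(x)=g_{n_L}\circ\dots\circ g_{n_1}(\tanh\beta x),
$$

where $g_n$ is odd and $g_n'(u)$ is a positive multiple of $(1-u^2)^{(n-1)/2}$ [3]. Each factor in the chain rule for $R'$ is positive and nonincreasing in $|x|$, and the innermost one decreases strictly.

The *loop gain* is $K=f'(0)$. Let $e_j$ be the elementary symmetric polynomials in the rates. Solving $P(i\omega_c)=-K_c$ with $\omega_c>0$ gives

$$
\begin{aligned}
m=3:&\quad \omega_c^2=e_2,& K_c&=\prod_{i<j}(\gamma_i+\gamma_j),\\
m=4:&\quad \omega_c^2=e_3/e_1,& K_c&=e_1^{-2}\prod_{i<j}(\gamma_i+\gamma_j).
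\end{aligned}
\tag{3}
$$

The matched state $x=0$ is the only equilibrium. By Routh's criterion it is linearly stable for $K<K_c$. For $K>K_c$, two characteristic roots have positive real part and the other $m-2$ have negative real part.

## III. Result I: Mean Gain Controls Area Growth

A small disturbance $w$ of a cycle obeys

$$
P(D)w+q(t)w=0,
\tag{4}
$$

where $q(t)=f'(x(t))$. In a large population this gain fluctuates violently. It is large while the vote is close, and almost zero for the rest of the cycle.

Following Muldowney [14], we track areas spanned by pairs of disturbances. If $q$ has period $T$, and $\rho_1,\rho_2$ are the two Floquet multipliers of largest modulus, the largest growth rate of an area is

$$
\Sigma=T^{-1}\log|\rho_1\rho_2| .
$$

We write $\langle\cdot\rangle$ for the mean over a period.

**Proposition 1.** *Let $m\in\{3,4\}$, and let $q$ be continuous, positive and periodic. If $\langle q\rangle<K_c$, then $\Sigma<0$.*

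The threshold is sharp, since the constant gain $K_c$ has $\Sigma=0$. No restriction is placed on the size or frequency of the fluctuations.

Appendix A gives the proof. It starts from the known fact that the areas obey a cooperative linear system [15, 16]. Positivity alone is insufficient, because periodic forcing of a positive system can raise its growth rate above that of the averaged system [17]. For three and four lags, however, we can express $\langle q\rangle$ exactly through logarithmic growth rates of a single area. Jensen's inequality then applies.

## IV. Result II: Every Cycle Is Subcritical on Average

Can a cycle sustain a mean gain above $K_c$? Multiply Eq. (2) by $\dot x$ and average. The response drops out, leaving a harmonic balance of the kind found by Groszkowski [18]:

$$
\langle\ddot x^2\rangle=\omega_c^2\langle\dot x^2\rangle .
\tag{5}
$$

Now differentiate Eq. (2), multiply by $\dot x$ and average again. Integration by parts shows that $\langle f'(x)\dot x^2\rangle$ equals $e_1\langle\ddot x^2\rangle-e_3\langle\dot x^2\rangle$ for $m=3$, and $e_2\langle\ddot x^2\rangle-e_4\langle\dot x^2\rangle-\langle\dddot x^2\rangle$ for $m=4$. With Eq. (5), this becomes

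$$
\langle f'(x)\dot x^2\rangle=
\begin{cases}
K_c\langle\dot x^2\rangle,&m=3,\\
K_c\langle\dot x^2\rangle-\langle(\dddot x+\omega_c^2\dot x)^2\rangle,&m=4.
\end{cases}
\tag{6}
$$

The gain is thus at most critical when weighted by the squared speed. To remove the weight we need the shape of the cycle, which Appendix B supplies.

**Lemma 2.** *Every nonconstant periodic solution of Eq. (2), with minimal period $T$, satisfies $x(t+T/2)=-x(t)$. It has one maximum and one minimum per period. On the rise between them $\dot x>0$ and $D^2\log\dot x<0$.*

**Proposition 3.** *Every nonconstant periodic solution of Eq. (2) satisfies $\langle f'(x)\rangle<K_c$.*

*Proof.* Let $A$ be the amplitude, and let $v(u)$ be the speed at which the solution rises through the level $u\in(-A,A)$. With $\lambda=\ddot x/\dot x$, Lemma 2 gives

$$
\frac{d^2\log v}{du^2}=\frac{\dot\lambda-\lambda^2}{\dot x^2}<0 .
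$$

Hence $M(u)=v(u)v(-u)$ is strictly decreasing on $[0,A)$. The distribution of $|x|$ in time is the probability measure

$$
d\pi(u)=\frac2T\left(\frac1{v(u)}+\frac1{v(-u)}\right)du .
$$

For any continuous $\phi$,

$$
\langle\phi(|x|)\dot x^2\rangle=\frac2T\int_0^A\phi(u)\,[v(u)+v(-u)]\,du=\int\phi M\,d\pi .
$$

Both $f'$ and $M$ decrease strictly. Chebyshev's integral inequality and Eq. (6) therefore give

$$
\langle f'(x)\rangle\langle\dot x^2\rangle<\langle f'(x)\dot x^2\rangle\le K_c\langle\dot x^2\rangle .\qquad\blacksquare
$$

## V. Result III: One Cycle and the Classification Theorem

Propositions 1 and 3 show that, along any cycle, every product of two Floquet multipliers has modulus less than one. One multiplier equals one, corresponding to a shift in time. All the others must therefore lie inside the unit circle, so *every cycle is exponentially attracting*. Their basins are disjoint open sets. Above threshold these basins cover a connected set, so there is only one of them. Appendix C completes the argument.

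**Theorem 4.** *Consider Eq. (2) with three or four nonnegative rates, at most one of them zero, and a response satisfying* (H).

1. **Matched phase.** *If $K\le K_c$, the origin is globally asymptotically stable.*
2. **Cycling phase.** *If $K>K_c$, there is exactly one nonconstant periodic orbit. It is exponentially orbitally stable. It attracts every initial state outside the stable manifold of the origin, which has codimension two.*
3. **Continuous onset.** *Let $f=K\hat f$, with the rates and $\hat f$ fixed and $\hat f'(0)=1$. The orbit depends continuously on $K>K_c$ and shrinks to the origin as $K\downarrow K_c$.*

Part 1 is an application of Popov's classical method [19], included to complete the classification. Part 2 is the main result.

**Corollary 5: Majority Hierarchies.** *Let $R$ in Eq. (1) be the verdict of any simple-majority tree as in Sec. II. With two transmission stages, the loop settles from every initial state if*

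$$
\alpha\delta a^2R'(0)\le\nu_1+\nu_2 .
$$

*Otherwise it has a unique cycle, which attracts almost every initial state. With three stages of equal rate $\nu$, the same holds with the condition $\alpha\delta a^3R'(0)\le8\nu/9$.*

These conditions follow by substituting the rates into Eq. (3). Regrouping the population can move such a loop between the two phases, but cannot create another attractor.

## VI. Empirical Signatures

Reference [3] measures instability by the long-time mean squared mismatch. Under Theorem 4 this loss has the same value for almost every initial state. At fixed response shape it is continuous in the gain, and positive exactly when $K>K_c$.

The cycle also carries information about the lags. By Eq. (5), the ratio $\langle\ddot x^2\rangle/\langle\dot x^2\rangle$ is independent of the population and its grouping. Wirtinger's inequality then gives $T\ge2\pi/\omega_c$. With three lags, Eq. (6) recovers $K_c$ from the response curve and a single recorded cycle, however far the system is from onset.

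## VII. Conclusion

For an odd sigmoid acting through three or four lags, the linear threshold is the only phase boundary. A larger population sharpens the response near a tied vote, but the resulting oscillation spends little enough time there that its mean gain remains subcritical. This forces every cycle to attract, and hence forces uniqueness.

We have not proved the corresponding statement for five or more lags, for pure delays, or for nonlinear responses placed between the lags. Nor does the theorem cover the discrete census map, or biased responses such as the Hill function of Goodwin's model. Proposition 1 needs no symmetry, however. With three or four lags, it shows that a cycle of any $C^1$ response with positive slope is attracting whenever its mean slope is below $K_c$.

## References

[1] L. L. Rauch, Oscillation of a third order nonlinear autonomous system, Ann. Math. Stud. **20**, 39 (1950).

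[2] B. C. Goodwin, Oscillatory behavior in enzymatic control processes, Adv. Enzyme Regul. **3**, 425 (1965).

[3] G. McCaul, The phases of hierarchy, arXiv:2611.33566 (2026).

[4] S. Hastings, J. Tyson and D. Webster, Existence of periodic solutions for negative feedback cellular control systems, J. Differential Equations **25**, 39 (1977).

[5] J. Mallet-Paret and H. L. Smith, The Poincaré–Bendixson theorem for monotone cyclic feedback systems, J. Dynam. Differential Equations **2**, 367 (1990).

[6] H.-R. Zhu and H. L. Smith, Stable periodic orbits for a class of three dimensional competitive systems, J. Differential Equations **110**, 143 (1994).

[7] A. F. Ivanov and B. Lani-Wayda, The strong unstable manifold and periodic solutions in differential delay equations with cyclic monotone negative feedback, arXiv:2408.06548 (2024).

[8] S. P. Hastings, On the uniqueness and global asymptotic stability of periodic solutions for a third order system, Rocky Mountain J. Math. **7**, 513 (1977).

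[9] L. Glass and J. S. Pasternack, Stable oscillations in mathematical models of biological control systems, J. Math. Biol. **6**, 207 (1978).

[10] E. Farcot and J.-L. Gouzé, Periodic solutions of piecewise affine gene network models with non uniform decay rates: the case of a negative feedback loop, Acta Biotheor. **57**, 429 (2009).

[11] R. D. Nussbaum, Uniqueness and nonuniqueness for periodic solutions of $x'(t)=-g(x(t-1))$, J. Differential Equations **34**, 25 (1979).

[12] Y. Cao, Uniqueness of periodic solution for differential delay equations, J. Differential Equations **128**, 46 (1996).

[13] A. Liénard, Étude des oscillations entretenues, Rev. Gén. Électr. **23**, 901 (1928).

[14] J. S. Muldowney, Compound matrices and ordinary differential equations, Rocky Mountain J. Math. **20**, 857 (1990).

[15] B. Schwarz, Totally positive differential systems, Pacific J. Math. **32**, 203 (1970).

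[16] L. A. Sanchez, Global asymptotic stability of the Goodwin system with repression, Nonlinear Anal. Real World Appl. **10**, 2151 (2009).

[17] J. Clairambault, S. Gaubert and T. Lepoutre, Comparison of Perron and Floquet eigenvalues in age structured cell division cycle models, Math. Model. Nat. Phenom. **4**, 183 (2009).

[18] J. Groszkowski, The interdependence of frequency variation and harmonic content, and the problem of constant-frequency oscillators, Proc. IRE **21**, 958 (1933).

[19] V. M. Popov, Absolute stability of nonlinear systems of automatic control, Autom. Remote Control **22**, 857 (1962).

[20] H. I. Freedman and P. Waltman, Persistence in models of three interacting predator-prey populations, Math. Biosci. **68**, 213 (1984).

## Appendix A: Area Growth and Jensen's Inequality

We prove Proposition 1 by assuming $\Sigma\ge0$ and deducing $\langle q\rangle\ge K_c$.

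Put $w_0=w$ and $w_j=(D+\gamma_j)w_{j-1}$. Equation (4) becomes

$$
\dot w_{j-1}=-\gamma_jw_{j-1}+w_j\quad(1\le j<m),\qquad \dot w_{m-1}=-\gamma_mw_{m-1}-q\,w_0 .
\tag{A1}
$$

For two solutions, the minors $W_{ij}=w_i\tilde w_j-w_j\tilde w_i$ with $0\le i<j<m$ obey

$$
\dot W_{ij}=-(\gamma_{i+1}+\gamma_{j+1})W_{ij}+W_{i+1,j}+W_{i,j+1},
\tag{A2}
$$

where $W_{ii}=0$ and $W_{im}=qW_{0i}$. This system is cooperative and irreducible, and its multipliers are the products $\rho_i\rho_j$ with $i<j$. By the Perron–Frobenius theorem it has a strictly positive solution with $W_{ij}(t+T)=e^{\Sigma T}W_{ij}(t)$. Its first equation gives

$$
\dot W_{01}/W_{01}>-(\gamma_1+\gamma_2).
\tag{A3}
$$

### Three lags

Eliminating $W_{02}$ and $W_{12}$ from Eq. (A2) gives

$$
\kappa(D)W_{01}=qW_{01},\qquad \kappa(s)=\prod_{i<j}(s+\gamma_i+\gamma_j).
$$

The function $p=\dot W_{01}/W_{01}$ is periodic with mean $\Sigma$. The second and third derivatives of $W_{01}$, divided by $W_{01}$, are $\dot p+p^2$ and $\ddot p+3p\dot p+p^3$. Their means are $\langle p^2\rangle$ and $\langle p^3\rangle$, so $\langle q\rangle=\langle\kappa(p)\rangle$.

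By Eq. (A3), $p$ stays to the right of the largest root of $\kappa$. There $\kappa$ is convex and increasing, and Jensen's inequality gives

$$
\langle q\rangle\ge\kappa(\Sigma)\ge\kappa(0)=K_c .
$$

### Four lags

The Pfaffian $W_{01}W_{23}-W_{02}W_{13}+W_{03}W_{12}$ of any solution of Eq. (A2) is proportional to $e^{-e_1t}$, because Eq. (A1) has trace $-e_1$. For the Perron solution it is also multiplied by $e^{2\Sigma T}\ge1$ each period. It must therefore vanish, so the Perron solution consists of the minors of two real solutions of Eq. (4).

Multiply these solutions by $e^{e_1t/4}$ to obtain $u$ and $\tilde u$. Both satisfy

$$
u^{(4)}+b\ddot u+c\dot u+(d+q)u=0,\qquad s^4+bs^2+cs+d=P(s-e_1/4).
$$

Put $\mu_i=e_1/2-\gamma_1-\gamma_{i+1}$ for $i=1,2,3$. The ordering of the rates gives $\mu_1\ge|\mu_2|,|\mu_3|$. The numbers $\pm\mu_i$ are the pairwise sums of the roots of this quartic, so its resolvent is

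$$
z^2\big[(z^2+b)^2-4d\big]-c^2=\prod_{i=1}^3(z^2-\mu_i^2).
\tag{A4}
$$

In particular, $2b\ge-3\mu_1^2$ and $c^2\le\mu_1^6$.

Write $[ij]=u^{(i)}\tilde u^{(j)}-u^{(j)}\tilde u^{(i)}$, and set $W=[01]=e^{e_1t/2}W_{01}>0$ and $V=[12]$. Differentiating gives

$$
[02]=\dot W,\qquad [03]=\ddot W-V,\qquad [13]=\dot V .
$$

Differentiating $[03]$ and $[13]$, and using the equation for $u$ and $\tilde u$, gives

$$
2\dot V=\dddot W+b\dot W+cW,\qquad [23]=\ddot V+bV-(d+q)W .
\tag{A5}
$$

Every bracket is multiplied by $e^{(e_1/2+\Sigma)T}>1$ each period. The integral $U(t)=\int_{-\infty}^tW$ therefore converges and scales in the same way. The first relation in Eq. (A5) integrates to

$$
2V=\ddot W+bW+cU,
$$

since this scaling excludes a nonzero constant of integration.

Now put $p=\dot W/W$ and $z=W/U>0$. Both are periodic with mean $e_1/2+\Sigma$, and $p=z+\dot z/z$. Equation (A3) gives $p>\mu_1$. Integrating $\dot W\ge\mu_1W$ gives $z\ge\mu_1$ as well.

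The identity $[01][23]-[02][13]+[03][12]=0$ now reads

$$
d+q=D\!\left(\frac{\dot V}{W}\right)+\frac{V(\ddot W+bW-V)}{W^2}
=D\!\left(\frac{\dot V}{W}\right)+\frac{(\dot p+p^2+b)^2}{4}-\frac{c^2}{4z^2}.
$$

Averaging, with $F(p)=(p^2+b)^2$, yields

$$
4\langle q\rangle=\big\langle\dot p^2+F(p)-4d-c^2/z^2\big\rangle .
\tag{A6}
$$

On $[\mu_1,\infty)$ we have $F''(p)\ge12p^2-6\mu_1^2\ge0$. Hence $F(p)\ge F(z)+F'(z)\dot z/z$, and the last term has zero mean. Equations (A4) and (A6) give

$$
\langle q\rangle\ge\langle\kappa(z)\rangle,\qquad
\kappa(z)=\frac{F(z)-4d-c^2/z^2}{4}=\frac{\prod_i(z^2-\mu_i^2)}{4z^2}.
$$

For positive $z\ge\mu_1$, the product form shows that $\kappa$ is increasing. It is also convex, since

$$
4\kappa''(z)\ge12z^2-6\mu_1^2-6\mu_1^6/z^4\ge0 .
$$

Jensen's inequality and Eq. (3) complete the proof:

$$
\langle q\rangle\ge\kappa(e_1/2+\Sigma)\ge\kappa(e_1/2)=K_c .\qquad\blacksquare
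$$

## Appendix B: The Shape of a Cycle

### Sign changes

Put $X_0=x$ and $X_j=(D+\gamma_j)X_{j-1}$. In the state $X=(X_0,\dots,X_{m-1})$, Eq. (2) is a monotone cyclic system with negative feedback. The same construction works with the rates taken in any order.

Extend a vector $(w_0,\dots,w_{m-1})$ by $w_{j+m}=-w_j$. Call it *regular* if $w_j=0$ implies $w_{j-1}w_{j+1}<0$. Regular vectors form an open set. On this set, let $\mathcal N(w)\in\{1,3\}$ be the number of sign changes in $w_0,\dots,w_m$, counted after a small perturbation if an entry vanishes. We use three results of Mallet-Paret and Smith [5].

* **(M1)** A nonzero solution of Eq. (A1), with any continuous $q>0$, is regular except at isolated times. The count $\mathcal N$ is constant between those times and drops strictly across each of them.
* **(M2)** For constant $q>0$, order the eigenvalues by decreasing real part. Nonzero vectors in the real generalised eigenspace of the first two are regular with $\mathcal N=1$. Those in the real generalised eigenspace of the remaining one or two are regular with $\mathcal N=3$.
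* **(M3)** If a forward orbit of Eq. (2) is bounded and its limit set contains no equilibrium, that limit set is a periodic orbit.

For $m\le4$, a regular vector has at most one zero among its $m$ entries. Cyclically adjacent zeros are excluded by definition. If $m=4$ and $w_0=w_2=0$, regularity would require both $w_1w_3>0$ and $w_1w_3<0$. The other opposite pair is excluded in the same way.

### Symmetry and turning points

Let $x$ be a nonconstant solution of minimal period $T$. Each of

$$
X(t),\qquad \dot X(t),\qquad X(t)-X(t+s),\qquad X(t)+X(t+s)
$$

is a periodic solution of a system (A1), with $q$ a tangent or secant slope of $f$. The last case uses oddness. By (M1), each either vanishes identically or is always regular. Thus every projection of the orbit onto a coordinate plane is a simple closed curve, with nonvanishing tangent, that avoids the origin. If this curve meets its negative, then $X(t+s)\equiv-X(t)$ for some $s$.

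Averaging Eq. (2) gives $\langle e_mx+f(x)\rangle=0$, so $x$ has a zero. The curve $(x,\dot x)$ is a linear image of $(X_0,X_1)$ and always crosses the axis $x=0$ clockwise. It therefore surrounds the origin, as does its negative. The two enclose equal areas, so they cannot be strictly nested and must meet. Hence $X(t+H)=-X(t)$, where $H=T/2$.

Each curve $(X_j,\dot X_j)$ is a diffeomorphic image of a coordinate projection. Its tangent $(\dot X_j,\ddot X_j)$ turns once per period, by the theorem of turning tangents. This tangent always crosses the axis $\dot X_j=0$ clockwise. Consequently $\dot X_j$ has exactly two zeros per period, and both are simple.

### The order of the turning points

Place the minimum of $x$ at $t=0$. Then $y=\dot x$ is positive on $(0,H)$, and $x$ has one zero $t_c$ there. By (H), $q=f'(x)$ is nondecreasing on $[0,t_c]$. For $S\subseteq\{1,\dots,m\}$ define

$$
y_S=\prod_{j\in S}(D+\gamma_j)\,y ,
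$$

so that $y_{1\dots m}=-qy$. For proper $S$, the function $y_S$ is a component of $\dot X$ in a suitable ordering of the rates.

We claim that $y_S(0)>0$ for every nonempty proper $S$. For $|S|=1$ this says $\ddot x(0)>0$. For $|S|=m-1$ it then follows from the regularity of $\dot X(0)$. The remaining case is $m=4$ and $S=\{i,j\}$. Take these two rates first, so that $\dot X_2=y_S$ and

$$
\oint X_2\,dX_0=(\gamma_i+\gamma_j)\int_0^T\dot x^2\,dt>0 .
$$

The simple curve $(X_2,X_0)$ thus runs anticlockwise. At its lowest point it moves to the right, which proves the claim.

Each such $y_S$ therefore has exactly one zero $t_S$ in $(0,H)$, where it passes from positive to negative. At this zero $y_{S\cup\{j\}}=\dot y_S<0$ for $j\notin S$, so

$$
t_{S\cup\{j\}}<t_S\qquad\text{whenever }S\cup\{j\}\text{ is proper}.
\tag{B1}
$$

If $|S|=m-1$, the corresponding coordinate $X_{m-1}$ has its positive maximum at $t_S$. There $f(x)=-\gamma X_{m-1}\le0$, where $\gamma$ is the omitted rate. Hence

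$$
t_S\le t_c\qquad\text{when }|S|=m-1 .
\tag{B2}
$$

### Log-concavity of the speed

Return to the increasing order of the rates. On $(0,H)$ put $\lambda=\dot y/y$ and $\lambda_S=y_S/y$. Then $\lambda_j=\lambda+\gamma_j$, and

$$
\dot\lambda_S=\lambda_{S\cup\{j\}}-\lambda_j\lambda_S\qquad(j\notin S).
\tag{B3}
$$

Since $y$ has a simple zero at $t=0$, we have $\dot\lambda<0$ initially. Suppose that $\dot\lambda$ has a first zero $t_*\in(0,H)$. At that time $\ddot\lambda\ge0$, and Eq. (B3) gives

$$
\lambda_{ij}=\lambda_i\lambda_j,\qquad \lambda_{ijk}=\ddot\lambda+\lambda_i\lambda_j\lambda_k\qquad\text{at }t_* .
\tag{B4}
$$

*Case 1: $\lambda_1(t_*)>0$.* By Eq. (B4), every $y_i$ and $y_{ij}$ is positive at $t_*$, and hence on all of $[0,t_*]$. Define

$$
E=-\dot\lambda y^2=y_1y_2-y\,y_{12},\qquad G=y_3y_{12}-y\,y_{123}.
$$

Both are positive at $t=0$, and differentiation gives $(D+\gamma_1+\gamma_2)E=G$. If $m=3$, then $G=y_3y_{12}+qy^2>0$ on $[0,t_*]$. If $m=4$, then

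$$
(D+\gamma_3+\gamma_4)G=y_{12}y_{34}+qy^2>0,
$$

so again $G>0$ there. In both cases $E(t_*)>0$, contradicting $\dot\lambda(t_*)=0$.

*Case 2: $\lambda_1(t_*)\le0$.* Now $t_*\ge t_{\{1\}}>t_{\{1,2\}}$, so $\lambda_{12}(t_*)<0$. Equation (B4) forces $\lambda_1<0<\lambda_2\le\dots\le\lambda_m$ at $t_*$, and then $\lambda_{2\dots m}(t_*)>0$. By Eq. (B2), $t_*<t_c$. Thus $\dot q\ge0$ throughout $[0,t_*]$.

Let $S_k=\{1,\dots,k\}$. We show by downward induction, for $k=m-1,\dots,1$, that

$$
\dot\lambda_{S_k}<0\quad\text{on }[t_{S_k},t_*].
$$

The inequality holds at $t_{S_k}$, where $\lambda_{S_k}$ has a simple downward zero. Differentiating Eq. (B3) gives

$$
(D+\lambda_{k+1})\dot\lambda_{S_k}=\dot\lambda_{S_{k+1}}-\dot\lambda\,\lambda_{S_k}.
$$

The first term on the right is $-\dot q\le0$ when $k=m-1$. For smaller $k$ it is negative, by induction and Eq. (B1). The second term is nonpositive, because $\dot\lambda\le0$ and $\lambda_{S_k}\le0$ on this interval. An integrating factor now shows that $\dot\lambda_{S_k}$ stays negative. Taking $k=1$ gives $\dot\lambda(t_*)<0$, again a contradiction.

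Hence $\dot\lambda<0$ on $(0,H)$, which proves Lemma 2. $\blacksquare$

## Appendix C: Global Dynamics

### Boundedness

If $\gamma_1>0$, Eq. (2) is a stable linear system with a bounded input. If $\gamma_1=0$, the same is true of the equation for $\dot x$, and

$$
\dot x(t)=-\int_0^t h(s)f\big(x(t-s)\big)\,ds+o(1),
$$

where $h\ge0$ is integrable with positive integral. Eventually $|\dot x|\le C$, with $C$ independent of the initial state. Choose $\tau$ so that

$$
f(1)\int_0^\tau h>\sup f\int_\tau^\infty h .
$$

At late times, $x(t)>1+C\tau$ implies $x>1$ on $[t-\tau,t]$, so $\dot x(t)$ is below a fixed negative constant. The same argument applies to $-x$.

In either case all solutions eventually remain in one bounded set. For $f=K\hat f$, this set can be chosen uniformly for bounded $K$.

### Above threshold

Let $K>K_c$. The origin is hyperbolic, and its stable manifold $\mathcal S$ has dimension $m-2$. Take an orbit starting outside $\mathcal S$, and suppose that its limit set contains the origin.

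The Butler–McGehee lemma [20] states that a limit set properly containing a hyperbolic equilibrium contains other points of both its stable and its unstable manifold. By invariance, we may take these points on the local manifolds and arbitrarily near the origin. Tangency and (M2) then make them regular, with $\mathcal N=3$ and $\mathcal N=1$ respectively. The orbit passes near each at arbitrarily late times, contradicting (M1).

The limit set therefore contains no equilibrium, and by (M3) it is a periodic orbit. Section V showed that every periodic orbit is exponentially attracting. Their basins are thus disjoint open sets whose union is $\mathbb R^m\setminus\mathcal S$.

This set is connected. Indeed, $\mathcal S$ is a countable union of $C^1$ discs of dimension $m-2$. The lines joining a fixed point outside $\mathcal S$ to points of $\mathcal S$ therefore fill a set of measure zero. Any two points outside $\mathcal S$ can then be joined, avoiding $\mathcal S$, by two straight segments through almost any third point.

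There is consequently exactly one basin, which proves part 2.

### At and below threshold

For real $\eta$, define the polynomial $\Pi$ by

$$
\Pi(\omega^2)=|P(i\omega)|^2+K_c\big[\operatorname{Re}P(i\omega)+\eta\,\omega\operatorname{Im}P(i\omega)\big].
$$

It vanishes at $\omega_c^2$. Since $\omega\operatorname{Im}P(i\omega)$ has a simple zero there, we can choose $\eta$ so that

$$
\Pi(\Omega)=(\Omega-\omega_c^2)^2\,\Pi_1(\Omega).
$$

The polynomial $\Pi_1$ is monic of degree $m-2$. Its constant term is nonnegative, because $\Pi(0)=e_m^2+K_ce_m$. When $m=4$, its linear coefficient is $2\omega_c^2+\sum_j\gamma_j^2$. Thus $\Pi\ge0$ on $[0,\infty)$, and $\Pi(\omega^2)=|Q(i\omega)|^2$ for a real polynomial $Q$.

Integration by parts now shows that

$$
(P(D)x)^2+K_c(x+\eta\dot x)P(D)x-(Q(D)x)^2
$$

is the time derivative of a quadratic form $B(X)$. Along solutions of Eq. (2), the function $\Lambda=B(X)+K_c\eta\int_0^xf$ therefore satisfies

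$$
\dot\Lambda=-f(x)\big(K_cx-f(x)\big)-(Q(D)x)^2 .
$$

If $K\le K_c$, (H) makes this negative whenever $x\ne0$. By LaSalle's principle every solution tends to the origin. A solution bounded on the whole line tends to the origin in both time directions, so $\Lambda$ is constant along it and the solution is zero. The global attractor is therefore the origin alone, and so the origin is also stable. This proves part 1.

### Onset

For $K>K_c$ the cycle is hyperbolic and unique, so the implicit function theorem gives its continuous dependence on $K$. If it did not shrink to the origin as $K\downarrow K_c$, the uniform bound above would supply a nonzero solution at $K=K_c$ that is bounded on the whole line. We have just excluded this. Part 3 follows, completing the proof of Theorem 4. $\blacksquare$
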